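\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zn}{\mathbf{z}_{\mathbf{n}}}
\newcommand{\hx}{\mathbf{h}_{\x}}
\newcommand{\hy}{\mathbf{h}_{\y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\pxy}{p_{X\to Y}}
\newcommand{\pyx}{p_{Y\to X}}
\newcommand{\ELBO}{\mathrm{ELBO}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Sharp Error Bounds for Unpaired Joint Distribution Modeling\\ without Tail Equivalence}
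\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{This paper asks how accurately a latent-variable model fitted to two marginals reproduces their joint distribution. For the LUD-MSR model, Zou, Zhang, Shen and Bao bounded the Kullback--Leibler (KL) error under a tail-equivalence assumption, with a remainder that contains a nonvanishing constant. We remove both the assumption and the constant. Our Hellinger bound needs no tail condition, and our KL bound carries an explicit tail term that is zero under their assumption. In that case the remainder is optimal up to a universal factor, jointly in the likelihood error and both alignment errors. We then bound the KL error by the excess training loss plus a term of order $\delta\log(1/\delta)$, where $\delta$ is at most a mean squared Hellinger distance between encoders. This needs only a fractional moment of a likelihood ratio. No method that uses the marginals alone can improve its leading constant.}
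\end{abstract}

\section{Introduction}
Supervised restoration networks are trained on aligned samples $(\x,\y)\sim q_{X,Y}$. In real-world denoising and in cryo-electron microscopy, such pairs can rarely be measured, while separate samples of $q_X$ and $q_Y$ are plentiful. Unpaired methods~\cite{cyclegan,deflow,ludvae,ludmsr} fit a generative model to these marginals and use it to synthesize the missing pairs.

In mathematical terms, the data reveal only that $q_{X,Y}$ is a coupling of $q_X$ and $q_Y$, so a guarantee must rest on some further link between the domains. In the LUD-MSR model of Zou, Zhang, Shen and Bao~\cite{ludmsr}, the link is a pair of auxiliary representations $\hx,\hy$ that lead to similar distributions of a shared latent variable. The proof of their main theorem gives
\begin{equation}
\label{eq:old}
\KL(q_{X,Y}\|\pxy)\le \gE_Y+\eta+\frac{M}{\varepsilon_0}\big(\sqrt{2\kappa_X}+\iota\big).
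\end{equation}
Here $\gE_Y$ is the excess negative log-likelihood, $\kappa_X$ is a KL divergence between encoders, and $\iota$ is the $L^1$ inference invariance error. The constant $M$ bounds the decoder densities, and $\eta,\varepsilon_0$ come from a tail-equivalence assumption. Theorem~1 of~\cite{ludmsr} is the sum of~\eqref{eq:old} and its mirror image, with the additive constants suppressed.

This result has two limitations. Tail equivalence forces a likelihood ratio to be uniformly bounded, which typically fails even for linear Gaussian models. In addition, $\eta$ remains in~\eqref{eq:old} however well the encoders are aligned, so the bound gives no rate of convergence. We resolve both points and prove matching lower bounds. The paper makes three contributions.

\noindent\textbf{(i)} We bound the Hellinger and KL errors by the same quantities $\gE_Y,\kappa_X,\iota$, without tail equivalence (Theorem~\ref{thm:lik}). Under the assumptions of~\cite{ludmsr}, the term $\eta$ disappears and the factor $M/\varepsilon_0$ becomes $1+\max\{\eta,\log(M/\varepsilon_0)\}$, up to a universal constant.

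\noindent\textbf{(ii)} We show that the new remainder is optimal (Theorem~\ref{thm:sharp}). For well-fitted models of exponentially distributed data, its exact order is $\kappa_X+\sqrt\iota$. The two exponents in~\eqref{eq:old} are thus exchanged. The dependence on $\iota$ is nearly linear for encoders with one Gaussian layer, but not for those with two (Propositions~\ref{prop:one} and~\ref{prop:two}).

\noindent\textbf{(iii)} We bound the KL error by the loss that LUD-MSR actually minimizes, for encoders of any depth (Theorem~\ref{thm:loss}). Up to a logarithm, the remainder is quadratic in the Hellinger distances between the encoders. It is minimax optimal among all unpaired methods, including the leading constant (Theorem~\ref{thm:minimax}).

\section{Related Works}
\noindent\textbf{Guarantees for unpaired learning.}
LUD-VAE~\cite{ludvae} showed that a joint evidence lower bound (ELBO) splits into marginal terms under exact inference invariance. CASL-VAE~\cite{casl} uses a similar exact condition. The closest work to ours is~\cite{ludmsr}, which allows approximate invariance. The model, the training loss and the error terms studied below are taken from that paper. The later LUD-DIF method~\cite{luddif} bounds the bias of a diffusion loss by the square root of a total variation distance between true and proxy posteriors. It concerns a different model, and its bounds are not comparable with ours.

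\noindent\textbf{Comparison of divergences.}
Truncating a likelihood ratio to pass from Hellinger distance to KL divergence is a classical technique~\cite{wongshen,birgemassart}; see~\cite{kaji} for a recent general form. Those results compare probability densities. The function $\y\mapsto p(\y|\hy)$ is generally not one, because $\hy$ depends on $\y$. A model can therefore raise its likelihood by passing information about $\y$ through $\hy$, and our analysis has to quantify this leakage.

\noindent\textbf{Change of measure.}
Step~(i) in the proof of Theorem~\ref{thm:loss} applies the variational formula for the Hellinger affinity~\cite{alberti}. It is an instance of the change-of-measure inequalities in~\cite{ohnishi,picard}. Proposition~\ref{prop:one} uses H\"older's inequality in the manner of Wang's Harnack inequality~\cite{wang}, together with a Gaussian estimate from~\cite{arbas}. The averaging step in Theorem~\ref{thm:minimax} is the standard redundancy--capacity argument~\cite{pw}.

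\section{Methodology}
We first recall the model. We then prove one error bound in terms of the conditional likelihood and another in terms of the training loss.

Let $\x,\y\in\mathbb R^K$ have joint density $q=q_{X,Y}$. Unless a subscript says otherwise, $\E$ and $\mathbb P$ refer to $q$. The conditional log-densities of $q$, the log-likelihoods $\log p(\y|\hy)$ and $\log p(\x|\hx)$, and the ELBOs are taken to be integrable wherever they appear. We write $a^+=\max\{a,0\}$ and $\log^+a=(\log a)^+$. The symbols $\lesssim$ and $\asymp$ hide only universal multiplicative constants.

For probability measures, let $\rho(\mu,\nu)=\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$ and $\dH^2=2-2\rho$. We use the following standard facts~\cite{pw}. The Hellinger distance $\dH$ is a metric that does not increase under Markov kernels. It satisfies $\dH^2\le-2\log\rho\le\KL$ and $\dH^2(\mu,\nu)\le\|\mu-\nu\|_1$. The Donsker--Varadhan inequality states that
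\begin{equation}
\label{eq:dv}
\E_\nu f-\KL(\nu\|\mu)\le\log\E_\mu\e^f .
\end{equation}

\subsection{The LUD-MSR Model}
Let $\hx=h(\x)$ and $\hy=h(\y)$ for a fixed measurable map $h$. The encoders are arbitrary Markov kernels, abbreviated as
\[
\mu_\x=q(\z|\x),\quad \bar\mu_\x=q(\z|\hx),\quad \mu_\y=q(\z|\y),\quad \bar\mu_\y=q(\z|\hy).
\]
The decoders are the densities $p(\x|\z)$ and $\varphi(\z;\y)=\E_{p(\zn|\z)}p(\y|\z,\zn)$, where $\zn$ is a latent variable specific to $\y$. Set
\[
p(\y|u)=\E_{q(\z|u)}\varphi(\z;\y)\quad\text{for }u\in\{\x,\hx,\hy\},\qquad \pxy(\x,\y)=q_X(\x)p(\y|\x).
\]
With $H(Y|X)=-\E\log q(\y|\x)$, the error terms in~\eqref{eq:old} are
\[
\gE_Y=-\E\log p(\y|\hy)-H(Y|X),\qquad
\kappa_X=\E\,\KL(\mu_\x\|\bar\mu_\x),\qquad
\iota=\E\|\bar\mu_\x-\bar\mu_\y\|_1 .
\]
The log-ratio $W_Y=\log\big(p(\y|\hy)/p(\y|\x)\big)$ satisfies
\begin{equation}
\label{eq:identity}
\KL(q\|\pxy)=\gE_Y+\E W_Y .
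\end{equation}
Exchanging $\x$ with $\y$ and replacing $\varphi$ by $p(\x|\z)$ defines $\pyx$, $\gE_X$, $\kappa_Y$, $W_X$, and the mirror image of each later quantity. Every upper bound below holds in both directions, with the same proof.

\begin{assumption}[{\cite[Assumption~1]{ludmsr}}]
\label{as:old}
(i) There are $\eta,\varepsilon_0>0$ such that, almost surely, $|W_Y|\le\eta$ whenever $\min\{p(\y|\x),p(\y|\hy)\}\le\varepsilon_0$, and likewise for $W_X$.
(ii) There is $M<\infty$ such that $\sup_\z\varphi(\z;\y)\le M$ and $\sup_\z p(\x|\z)\le M$ almost surely.
\end{assumption}

\begin{remark}
If both likelihoods exceed $\varepsilon_0$, they lie in $(\varepsilon_0,M]$. Hence Assumption~\ref{as:old} implies
\begin{equation}
\label{eq:T0}
|W_X|,\,|W_Y|\le T_0:=\max\{\eta,\log(M/\varepsilon_0)\}.
\end{equation}
For a linear Gaussian model with linear $h$, the function $W_Y$ is a polynomial. If $q$ has full support, \eqref{eq:T0} then fails unless that polynomial is constant. We use Assumption~\ref{as:old} only where we say so.
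\end{remark}

\subsection{The Error Bound via the Conditional Likelihood}
We define the \emph{leakage} of a model by
\[
\lambda_Y=\E\sigma,\qquad \sigma=\log^+\frac{q(\y|\x)+p(\y|\hy)}{q(\y|\x)+p(\y|\hx)} .
\]
For $a\ge0$ and $k>0$, let
\[
\Phi(a,k)=\frac{a+k}{\log(2+a/k)},\qquad \Phi(a,0)=0 .
\]
This function is homogeneous of degree one and nondecreasing in each argument. It is at most $2(a+k)$, and it tends to $0$ as $k\to0$ for each fixed $a$.

\begin{theorem}
\label{thm:lik}
There is a universal constant $C$ such that, for every model and every $T\ge0$, we have $\gE_Y+8\lambda_Y\ge0$ and
\begin{align}
\dH(q,\pxy)&\le\sqrt{\gE_Y+8\lambda_Y}+\sqrt{\kappa_X},\label{eq:hel}\\
\KL(q\|\pxy)&\le\gE_Y+C(1+T)\,\Phi(\gE_Y^+,\kappa_X+\lambda_Y)+\E(W_Y-T)^+ .\label{eq:kl}
\end{align}
Both bounds also hold with $\kappa_X$ replaced by $\tilde\kappa_X=\E\,\dH^2(\mu_\x,\bar\mu_\x)\le\kappa_X$. Under Assumption~\ref{as:old}(ii) alone,
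\begin{equation}
\label{eq:Lambda}
\lambda_Y\le\Lambda_Y(\iota):=\inf_{\tau>0}\Big\{\frac{\iota}{\tau}+\E\log^+\frac{M\tau}{q(\y|\x)}\Big\}.
\end{equation}
The function $\Lambda_Y$ depends only on $q$ and $M$, and $\Lambda_Y(\iota)\to0$ as $\iota\to0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lik}]
The argument has four steps: (i) compare $p(\y|\hy)$ with the normalized density $p(\y|\hx)$ to obtain~\eqref{eq:hel}; (ii) show that $p(\y|\x)/q(\y|\x)$ is rarely very small; (iii) bound $\E W_Y$; and (iv) bound the leakage.

\noindent\textbf{(i)} For $r,s\ge0$, we have $r^2\le\e^{2(r-1)}$, $1+r^2\le\e^{2r}$ and $1+\e^2s\le(1+s)^8$. Therefore
\begin{equation}
\label{eq:scalar}
\log\big(r^2+s(1+r^2)\big)\le2(r-1)+8\log(1+s).
\end{equation}
Write $\kappa=\tilde\kappa_X$, $G=\gE_Y+8\lambda_Y$ and $s=\e^\sigma-1$, and put
\[
A=\sqrt{\frac{p(\y|\x)}{q(\y|\x)}},\qquad B=\sqrt{\frac{p(\y|\hx)}{q(\y|\x)}},\qquad \Gamma=\frac{p(\y|\hy)}{q(\y|\x)} .
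\]
The definition of $\sigma$ gives
\begin{equation}
\label{eq:Gamma}
\Gamma\le B^2+s(1+B^2).
\end{equation}
By~\eqref{eq:scalar}, the random variable $F=2(B-1)+8\sigma-\log\Gamma$ is nonnegative. The function $\bar p(\x,\y)=q_X(\x)p(\y|\hx)$ is a probability density with $\dH^2(q,\bar p)=2-2\E B$. Since $-\E\log\Gamma=\gE_Y$, we obtain
\begin{equation}
\label{eq:budget}
\E F+\dH^2(q,\bar p)=G .
\end{equation}
In particular $G\ge0$. Applying the decoder to $\mu_\x$ and $\bar\mu_\x$ gives $\dH^2(\bar p,\pxy)\le\kappa$. The triangle inequality now proves~\eqref{eq:hel}.

\noindent\textbf{(ii)} We may assume that $A>0$ almost surely, since otherwise the last term in~\eqref{eq:kl} is infinite. Let $k=\kappa+\lambda_Y$. If $k=0$, then $\Gamma\le B^2=A^2$, so $W_Y\le0$ and~\eqref{eq:kl} follows from~\eqref{eq:identity}. For $k>0$, define
\[
m=\gE_Y^++k,\quad R=m/k\ge1,\quad N=\e^5\sqrt{1+R},\quad \Delta=B-A,\quad S=\{A^2<1/N\}.
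\]
Then $G+\kappa\le8m$. Step~(i) yields
\begin{equation}
\label{eq:moments}
\begin{gathered}
\E\Delta^2\le\kappa,\qquad \E(1-A)^2\le2(G+\kappa),\\
2\E\Delta=\dH^2(q,\pxy)-\dH^2(q,\bar p)\le2\sqrt{G\kappa}+\kappa .
\end{gathered}
\end{equation}
Consider the part of $S$ where $\Delta^2\le1/N$ and $\sigma\le1/N$. There $B^2\le4/N$ and $s\le2/N$, so $\Gamma\le8/N$ by~\eqref{eq:Gamma}. It follows that $F\ge\log(N/8)-2\ge\frac12\log(1+R)$. Markov's inequality for $\Delta^2$, $\sigma$ and $F$, together with~\eqref{eq:budget}, gives
\begin{equation}
\label{eq:PS}
\mathbb P(S)\le Nk+\frac{2G}{\log(1+R)} .
\end{equation}

\noindent\textbf{(iii)} Outside $S$, put $r=B/A$. By~\eqref{eq:Gamma}, $\e^{W_Y}=\Gamma/A^2\le r^2+Ns(1+r^2)$. Using~\eqref{eq:scalar} and $\log(1+Ns)\le N\sigma$, we find
\[
W_Y\le\frac{2\Delta}{A}+8N\sigma\le2\Delta+2\sqrt N\,|\Delta|\,|1-A|+8N\sigma .
\]
On $S$ we have $\Delta\ge-1$, so $W_Y\le2\Delta+(T+2)+(W_Y-T)^+$. We take expectations and apply the Cauchy--Schwarz inequality, \eqref{eq:moments} and~\eqref{eq:PS}:
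\begin{align*}
\E W_Y-\E(W_Y-T)^+
&\le2\sqrt{G\kappa}+\kappa+2\sqrt{2N\kappa(G+\kappa)}+8N\lambda_Y+(T+2)\mathbb P(S)\\
&\lesssim(1+T)\Big(\sqrt{Nkm}+Nk+\frac{m}{\log(1+R)}\Big).
\end{align*}
Since $N\lesssim\sqrt R$ and $k=m/R$, we have $\sqrt{Nkm}+Nk\lesssim mR^{-1/4}\lesssim m/\log(1+R)$. The last expression equals $\Phi(\gE_Y^+,k)$, so~\eqref{eq:identity} gives~\eqref{eq:kl}.

\noindent\textbf{(iv)} Let $t=\|\bar\mu_\x-\bar\mu_\y\|_1$. Assumption~\ref{as:old}(ii) implies $p(\y|\hy)\le p(\y|\hx)+Mt$. Hence, for each $\tau>0$,
\[
\sigma\le\log\Big(1+\frac{Mt}{q(\y|\x)}\Big)\le\frac t\tau+\log^+\frac{M\tau}{q(\y|\x)} .
\]
This proves~\eqref{eq:Lambda}. The choice $\tau=\sqrt\iota$ and dominated convergence give $\Lambda_Y(\iota)\to0$.
\end{proof}

By~\eqref{eq:T0}, the choice $T=T_0$ removes the tail term. Adding the two directions gives a direct counterpart of~\cite[Theorem~1]{ludmsr}.

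\begin{corollary}
\label{cor:old}
Under Assumption~\ref{as:old},
\[
\KL(q\|\pxy)+\KL(q\|\pyx)\lesssim(1+T_0)\big(\gE_X^++\gE_Y^++\tilde\kappa_X+\tilde\kappa_Y+\Lambda_X(\iota)+\Lambda_Y(\iota)\big).
\]
\end{corollary}

\begin{remark}
(i) The right-hand side tends to zero with the five error terms. The corollary also recovers~\cite[Theorem~1]{ludmsr}, read with its suppressed additive constants. Indeed, $\tilde\kappa_X\le\min\{2,\kappa_X\}\le\sqrt{2\kappa_X}$, $\gE_Y^+\le\gE_Y+8\Lambda_Y(\iota)$, and $\Lambda_Y(\iota)\le\iota+\E\log^+(M/q(\y|\x))$. When $\eta$ is small relative to the error terms, the explicit bound~\eqref{eq:old} can still be numerically smaller.\\
(ii) If $q_Y$ is supported in a set of volume $v$, then $\E[1/q(\y|\x)]\le v$. Since $\log^+u\le u$, this gives $\Lambda_Y(\iota)\le2\sqrt{Mv\iota}$.
\end{remark}

The leakage is much smaller when the encoders consist of a single Gaussian layer.

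\begin{proposition}
\label{prop:one}
Suppose that Assumption~\ref{as:old}(ii) holds and that $\bar\mu_\x,\bar\mu_\y$ are nondegenerate Gaussians, with arbitrary input-dependent means and covariances. If $J=\E\sqrt{1+M/q(\y|\x)}$ is finite, then $\lambda_Y\le600\,\iota\log(4J/\iota)$.
\end{proposition}

Appendix~\ref{app:one} contains the proof. For additive noise $\gN(0,s^2I)$ and Gaussian decoders with unit covariance, $J\le1+(2s)^{K/2}$. For fixed $s$, the leakage is then $O\big(\iota(K+\log(2/\iota))\big)$.

\subsection{The Error Bound via the Training Loss}
\noindent\textbf{The loss function.}
Fix $\alpha\in[0,1]$ and let $\nu_\y=\alpha\mu_\y+(1-\alpha)\bar\mu_\y$. LUD-MSR minimizes $L_{\mathrm g}=-\E\,\ELBO_\x-\E\,\ELBO_\y$, where
\[
\ELBO_\y=\E_{\nu_\y}\Big[\E_{q(\zn|\y,\z)}\log p(\y|\z,\zn)-\KL\big(q(\zn|\y,\z)\|p(\zn|\z)\big)\Big]-\alpha\KL(\mu_\y\|\bar\mu_\y)
\]
and $\ELBO_\x$ is the mirror image without $\zn$. Appendix~\ref{app:elbo} shows that
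\begin{equation}
\label{eq:elbo}
\ELBO_\y\le\E_{\nu_\y}\log\varphi(\z;\y)-\KL(\nu_\y\|\bar\mu_\y)-\alpha(1-\alpha)\dH^2(\mu_\y,\bar\mu_\y).
\end{equation}
We define the excess loss and two alignment errors by
\[
\gL_Y=-\E\,\ELBO_\y-H(Y|X),\qquad \delta_Y=\E\big[1-\rho^2(\nu_\y,\mu_\x)\big],\qquad \iota_2=\E\,\dH^2(\bar\mu_\x,\bar\mu_\y).
\]
We always have $\iota_2\le\iota$, and $\iota_2$ has order $\iota^2$ when the encoders differ by a small fixed shift of a Gaussian. Note that $1-\rho^2\le\dH^2$ and $\dH^2(\nu_\y,\bar\mu_\y)\le\KL(\mu_\y\|\bar\mu_\y)$. The triangle inequality along $\nu_\y,\bar\mu_\y,\bar\mu_\x,\mu_\x$, and its mirror image, therefore give
\begin{equation}
\label{eq:delta}
\delta_X,\ \delta_Y\le\bar\delta:=\min\{1,\,3(\kappa_X+\kappa_Y+\iota_2)\}.
\end{equation}

\begin{theorem}
\label{thm:loss}
For every model and every $T\ge0$,
\begin{equation}
\label{eq:loss}
\KL(q\|\pxy)\le\gL_Y+(T+2)\,\delta_Y+\E\log\big(1+\e^{W_Y-T}\big).
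\end{equation}
If $\E\,\e^{\theta W_Y}\le V$ for some $\theta\in(0,1]$ and $V\ge1$, then
\begin{equation}
\label{eq:loss2}
\KL(q\|\pxy)\le\gL_Y+\frac{\delta_Y}{\theta}\Big(3+\log\frac V{\delta_Y}\Big),
\end{equation}
where the last term is $0$ if $\delta_Y=0$. If also $\E\,\e^{\theta W_X}\le V$, then
\[
\KL(q\|\pxy)+\KL(q\|\pyx)\le L_{\mathrm g}-H(X|Y)-H(Y|X)+\frac{2\bar\delta}{\theta}\Big(3+\log\frac V{\bar\delta}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We (i) prove a change-of-measure inequality for functions bounded above; (ii) split the decoder log-likelihood at level $T$, and absorb its upper part into the KL penalty of the ELBO; and (iii) choose $T$.

\noindent\textbf{(i)} We claim that if $f\le T$ and $\E_\mu\e^f\le1$, then every probability measure $\nu$ satisfies
\begin{equation}
\label{eq:change}
\E_\nu f\le(T+2)\big(1-\rho^2(\nu,\mu)\big).
\end{equation}
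We may assume that $\E_\nu f>-\infty$. Let $\psi(u)=1/(2-\log u)$ on $(0,1]$ and $\psi(0)=0$. The reciprocal of $\psi'$ is $u(2-\log u)^2$, which is positive and increasing on $(0,1]$. Thus $\psi$ is increasing and concave, and Jensen's inequality gives
\[
\E_\mu\frac1{T+2-f}=\E_\mu\psi(\e^{f-T})\le\psi(\e^{-T})=\frac1{T+2}.
\]
By the Cauchy--Schwarz inequality,
\[
\rho^2(\nu,\mu)\le\E_\nu[T+2-f]\;\E_\mu\frac1{T+2-f}\le1-\frac{\E_\nu f}{T+2},
\]
which is~\eqref{eq:change}.

\noindent\textbf{(ii)} We may assume that $p(\y|\x)>0$ almost surely, since otherwise the right-hand side of~\eqref{eq:loss} is infinite. Fix $(\x,\y)$ and set $f(\z)=\log\big(\varphi(\z;\y)/p(\y|\x)\big)$. Then $\E_{\mu_\x}\e^f=1$ and $\E_{\bar\mu_\y}\e^f=\e^{W_Y}$. By~\eqref{eq:elbo},
\[
\ELBO_\y-\log p(\y|\x)\le\E_{\nu_\y}\min\{f,T\}+\Big[\E_{\nu_\y}(f-T)^+-\KL(\nu_\y\|\bar\mu_\y)\Big].
\]
By~\eqref{eq:change}, the first term is at most $(T+2)(1-\rho^2(\nu_\y,\mu_\x))$. By~\eqref{eq:dv}, the bracket is at most
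\[
\log\E_{\bar\mu_\y}\e^{(f-T)^+}\le\log\big(1+\e^{W_Y-T}\big).
\]
Since $\E[\ELBO_\y-\log p(\y|\x)]=\KL(q\|\pxy)-\gL_Y$, we obtain~\eqref{eq:loss}.

\noindent\textbf{(iii)} For $u\ge0$, we have $\log(1+u)\le\theta^{-1}\log(1+u^\theta)\le u^\theta/\theta$. The last term of~\eqref{eq:loss} is therefore at most $V\e^{-\theta T}/\theta$. Taking $T=\theta^{-1}\log(V/\delta_Y)$, or $T\to\infty$ if $\delta_Y=0$, proves~\eqref{eq:loss2}. The final claim follows from~\eqref{eq:delta}, because $\delta\mapsto\delta(3+\log(V/\delta))$ increases on $[0,1]$.
\end{proof}

\begin{remark}
Assumption~\ref{as:old} implies the moment condition with $\theta=1$ and $V=\e^{T_0}$. For the decoder $p(\y|\z,\zn)=\gN(\mathcal D(\z,\zn),I)$ used in~\cite{ludmsr}, the condition can instead be verified from the marginals. Let $m(\x)=\E_{\mu_\x\,p(\zn|\z)}\|\mathcal D\|_2^2$. Jensen's inequality gives
\[
W_Y\le\log\frac{(2\pi)^{-K/2}}{p(\y|\x)}\le\tfrac12\,\E_{\mu_\x\,p(\zn|\z)}\|\y-\mathcal D\|_2^2\le\|\y\|_2^2+m(\x).
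\]
Hence $V=\big(\E_{q_Y}\e^{2\theta\|\y\|_2^2}\,\E_{q_X}\e^{2\theta m(\x)}\big)^{1/2}$ is valid for every coupling.
\end{remark}

In Hellinger distance, the terms $\kappa_X$ and $\kappa_Y$ can be absorbed into the loss.

\begin{corollary}
For $0<\alpha<1$ and $c=\alpha(1-\alpha)$, every model satisfies
\[
\dH^2(q,\pxy)+\dH^2(q,\pyx)\le(1+c^{-1})\,(\gL_X+\gL_Y+8\lambda_X+8\lambda_Y).
\]
\end{corollary}
\begin{proof}
By~\eqref{eq:hel} and the Cauchy--Schwarz inequality, $\dH^2(q,\pxy)\le(1+c^{-1})(\gE_Y+8\lambda_Y+c\tilde\kappa_X)$. By~\eqref{eq:elbo} and~\eqref{eq:dv}, $\gE_Y+c\tilde\kappa_Y\le\gL_Y$. Adding the mirror images gives the result.
\end{proof}

For $\alpha=\frac12$ and $\iota=0$, the total squared Hellinger error is thus at most five times the excess training loss, with no boundedness or tail condition.

\section{Theoretical Analysis of Optimality}
We now show that neither KL bound can be improved in general. Each construction uses one encoder $q(\z|u)$ for all four inputs. It takes $h$ to be zero or the identity, and both are orthogonal projections as allowed in~\cite{ludmsr}. The variable $\zn$ is not needed. We write $[z]$ for the point mass at $z$.

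\begin{theorem}
\label{thm:sharp}
Let $\x$ be uniform on $[-2,-1]$, and let $\y$ be an independent standard exponential variable. Fix $T\ge3$ and $a,\kappa_0,\iota_0\in[0,1]$. Consider all models that satisfy Assumption~\ref{as:old} with $\eta=T$ and $\varepsilon_0=M=2$, and have $\gE_Y\le a$, $\kappa_X\le\kappa_0$ and $\iota\le\iota_0$. Over this class,
\[
\sup\big[\KL(q\|\pxy)-\gE_Y\big]\asymp T\,\Phi\big(a,\kappa_0+\sqrt{\iota_0}\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{(i) Upper bound.} The expectation $\E\log^+(u\e^{\y})$ equals $u$ for $u\le1$ and $1+\log u$ for $u>1$, so it is at most $u$. Hence $\Lambda_Y(\iota)\le2\sqrt{2\iota}$, and the bound follows from Theorem~\ref{thm:lik}.

\noindent\textbf{(ii) The decoders.} Let $k=\max\{\kappa_0,\sqrt{\iota_0}\}$. If $k=0$, a constant encoder with decoders equal to the marginals attains the value $0$. Otherwise set
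\[
\ell=\log(2+a/k),\qquad b=\tfrac14\max\{k,a/\ell\},\qquad r=\frac{k^2}{16b},\qquad r'=r\e^{-T}.
\]
Then $r\le k/4\le b$. Since $\ell\ge\log2$, we also have $b\ge\frac18(k+a/\ell)\ge\Phi(a,k)/12$. Moreover,
\begin{equation}
\label{eq:b}
b\le\tfrac14,\qquad b\log(b/r)=2b\log(4b/k)\le a .
\end{equation}
This is clear if $b=k/4$. If not, then $a/k>\ell$, which forces $a/k>1$ and $\ell>1$. In that case $b=a/(4\ell)\le\frac14$ and $\log(4b/k)\le\ell$, which again gives~\eqref{eq:b}.

The set $\Omega=[\log(1/b),\infty)$ has $q_Y$-probability $b$, and $q_Y\le b$ on $\Omega$. Take the latent space $\{\circ,\bullet\}\cup[0,\infty)$. Let $\varphi(\bullet;\cdot)$ and $\varphi(\circ;\cdot)$ be $q_Y$ conditioned on $\Omega$ and on its complement, respectively. For $z\ge0$, let $\varphi(z;\cdot)$ be uniform on $[z-\frac14,z+\frac14]$. Set $p(\x|\z)=q_X(\x)$, so that $W_X=0$. All these densities are at most $2$.

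Let $\beta_w=(1-w)[\circ]+w[\bullet]$ and $g_w=\E_{\beta_w}\varphi(\z;\cdot)$. Then $g_r\le r$ on $\Omega$, and by~\eqref{eq:b},
\[
\KL(q_Y\|g_r)=b\log\frac br+(1-b)\log\frac{1-b}{1-r}\le a .
\]

\noindent\textbf{(iii) The encoders.} Suppose first that $k=\kappa_0$. Take $h=0$, with $q(\z|u)=\beta_{r'}$ for $u<0$ and $q(\z|u)=\beta_r$ for $u\ge0$. Then $\iota=0$, $\gE_Y=\KL(q_Y\|g_r)\le a$, and $\kappa_X\le-\log(1-r)\le2r\le\kappa_0$. We have $W_Y=T$ on $\Omega$ and $-2r\le W_Y\le0$ elsewhere. The model therefore belongs to the class, and $\E W_Y\ge b(T-2)$.

Suppose instead that $k=\sqrt{\iota_0}$. Let $h$ be the identity, and set
\[
q(\z|u)=(1-t(u))\,\beta_{r'}+t(u)\,[u],\qquad t=\frac{g_r-g_{r'}}{2-g_{r'}}\ \text{ on }\Omega,\qquad t=0\ \text{ elsewhere}.
\]
Then $\kappa_X=0$. Since $t\le g_r/2\le r/2$ on $\Omega$, we have $\iota=2\E\,t(\y)\le rb\le\iota_0$. The likelihood $p(\y|\hy)$ equals $g_r(\y)$ on $\Omega$, and it equals $g_{r'}(\y)\ge g_r(\y)$ elsewhere. Hence $\gE_Y\le a$. Finally, $p(\y|\x)=g_{r'}(\y)$, so $W_Y=T$ on $\Omega$ and $W_Y=0$ elsewhere. This model also belongs to the class, and $\E W_Y=bT$.

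In both cases, $\E W_Y\ge bT/3\ge T\,\Phi(a,\kappa_0+\sqrt{\iota_0})/72$. The identity~\eqref{eq:identity} completes the proof.
\end{proof}

For $a=0$, the exact order is $T(\kappa_0+\sqrt{\iota_0})$. Thus~\eqref{eq:old} becomes false if $\eta$ is simply deleted, whatever constant replaces $M/\varepsilon_0$. Letting $T\to\infty$ shows that a KL bound in these terms must depend on the upper tail of $W_Y$.

The next result shows that Proposition~\ref{prop:one} does not extend to hierarchical Gaussian encoders, which are the kind used in~\cite{ludmsr}.

\begin{proposition}
\label{prop:two}
Let $K\ge2$, and let $\x,\y\sim\gN(0,2I_K)$ be independent. There is a model with a two-layer Gaussian encoder and unit-covariance Gaussian decoders such that
\[
\gE_X,\gE_Y\le0,\qquad\kappa_X=\kappa_Y=0,\qquad\iota\le4\e^{-K/2},
\]
while $\rho(q,\pxy)\le3\e^{-K/4}$ and $\KL(q\|\pxy)\ge K/2-\log9$.
\end{proposition}

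The construction is in Appendix~\ref{app:two}. For such encoders, a good likelihood may say nothing about the joint distribution even when $\iota$ is exponentially small in the dimension. This is the reason for working with the training loss in Theorem~\ref{thm:loss}.

To assess that theorem, fix two marginals and a model. Let $\mathcal Q$ be the set of couplings of these marginals for which
\[
\gL_Y\le a,\qquad\delta_Y\le\delta,\qquad\E\,\e^{\theta W_Y}\le V .
\]
Unpaired data cannot distinguish between the members of $\mathcal Q$. The best error that any unpaired method can guarantee is therefore $\inf_{\hat p}\sup_{q\in\mathcal Q}\KL(q\|\hat p)$, where $\hat p$ ranges over all joint distributions. Let $\mathcal R^*$ be the supremum of this quantity over all marginals and models with $\mathcal Q\ne\emptyset$.

\begin{theorem}
\label{thm:minimax}
For all $a\ge0$, $\delta,\theta\in(0,1]$ and $V\ge2$,
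\[
a+\frac\delta\theta\Big(\log\frac V\delta-\log2\Big)\le\mathcal R^*\le a+\frac\delta\theta\Big(\log\frac V\delta+3\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is~\eqref{eq:loss2} with $\hat p=\pxy$, which depends only on $q_X$ and the model.

For the lower bound, let $q_X$ and $q_Y$ be uniform on $[-1,0)$ and $[0,1)$. Let $h$ be the identity, and put $w=\theta^{-1}\log(V/(2\delta))\ge0$. Set $q(\z|u)=[u]$ for $u\in[0,\delta)$ and $q(\z|u)=[\circ]$ otherwise. Let $\varphi(\circ;\cdot)=q_Y$, and let $\varphi(z;\cdot)$ be uniform on the interval of length $\e^{-w}$ centered at $z$. Then $p(\y|\x)=1$ and $W_Y=\ELBO_\y=w\,\mathbf 1\{\y<\delta\}$. For every coupling with finite conditional entropies,
\[
\delta_Y=\delta,\qquad\E\,\e^{\theta W_Y}=1-\delta+V/2\le V,\qquad\gL_Y=-\delta w-H(Y|X).
\]
Let $c=a+\delta w$. For $v\in[0,1)$, let $q_v$ be the coupling given by $\y=(\x+v+\e^{-c}U)\bmod1$, where $U$ is uniform on $[0,1)$ and independent of $\x$. Under $q_v$ we have $H(Y|X)=-c$, so $\gL_Y=a$ and $q_v\in\mathcal Q$. Each $q_v$ has density $\e^c$ on its support, and $\int_0^1q_v\df v=q_X\otimes q_Y$. Consequently, for every $\hat p$,
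\[
\sup_v\KL(q_v\|\hat p)\ge\int_0^1\KL(q_v\|\hat p)\df v=c+\KL(q_X\otimes q_Y\|\hat p)\ge a+\delta w .\qedhere
\]
\end{proof}

\section{Conclusion}
We have bounded the joint distribution error of LUD-MSR without tail equivalence, with remainders that vanish as the encoders become aligned. The remainder in the likelihood bound is optimal up to a universal factor. The remainder in the training-loss bound has the optimal leading constant among all unpaired methods. Both optimality statements concern the worst case. As in~\cite{ludmsr}, the bounds are stated for population quantities, and the conditional entropies and invariance errors depend on the unknown coupling. The results are theoretical, and we report no experiments.

\appendix

\section{Derivation of the ELBO Inequality}
\label{app:elbo}
Applying~\eqref{eq:dv} in the variable $\zn$ shows that the bracket in the definition of $\ELBO_\y$ is at most $\log\varphi(\z;\y)$. This proves~\eqref{eq:elbo} for $\alpha\in\{0,1\}$. For $0<\alpha<1$, expanding the logarithms gives the standard mixture identity
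\[
\alpha\KL(\mu_\y\|\bar\mu_\y)=\KL(\nu_\y\|\bar\mu_\y)+\alpha\KL(\mu_\y\|\nu_\y)+(1-\alpha)\KL(\bar\mu_\y\|\nu_\y).
\]
Put $s=\dH(\mu_\y,\nu_\y)$ and $t=\dH(\bar\mu_\y,\nu_\y)$. The sum of the last two terms is at least
\[
\alpha s^2+(1-\alpha)t^2\ge\alpha(1-\alpha)(s+t)^2\ge\alpha(1-\alpha)\dH^2(\mu_\y,\bar\mu_\y),
\]
which proves~\eqref{eq:elbo}.

\section{Proof of Proposition~\ref{prop:one}}
\label{app:one}
We use the following part of~\cite[Theorem~1.8]{arbas}. If two nondegenerate Gaussians $\gN(m_1,\Sigma_1)$ and $\gN(m_2,\Sigma_2)$ have total variation distance $t<1/600$, then
\[
\max\big\{\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F,\ \|\Sigma_1^{-1/2}(m_1-m_2)\|_2\big\}\le200\,t .
\]

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Fix $(\x,\y)$. Let $t=\frac12\|\bar\mu_\x-\bar\mu_\y\|_1\le1$ and $U=\log(1+M/q(\y|\x))$. We claim that
\begin{equation}
\label{eq:sigma}
\sigma\le600\,t\,(1+U).
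\end{equation}
This is clear for $t=0$. It also holds for $t\ge1/600$, because $\sigma\le U$.

In the remaining case, put $n=1/(400t)>3/2$. After an affine change of the latent variable, $\bar\mu_\x=\gN(0,I)$ and $\bar\mu_\y=\gN(m,I+\mathrm{diag}(\xi))$, with $\|m\|_2,\|\xi\|_2\le1/(2n)$. In particular, $|\xi_i|$ and $(n-1)|\xi_i|$ are at most $\frac12$. A Gaussian integral and the inequality $-\log(1+u)\le-u+u^2$ for $|u|\le\frac12$ give
\begin{align*}
\log\E_{\bar\mu_\x}\Big(\frac{\mathrm d\bar\mu_\y}{\mathrm d\bar\mu_\x}\Big)^{n}
&=\frac12\sum_i\Big[\frac{n(n-1)m_i^2}{1-(n-1)\xi_i}-(n-1)\log(1+\xi_i)-\log\big(1-(n-1)\xi_i\big)\Big]\\
&\le n(n-1)\big(\|m\|_2^2+\tfrac12\|\xi\|_2^2\big)\le1 .
\end{align*}
The function $g(\z)=1+\varphi(\z;\y)/q(\y|\x)$ takes values in $[1,\e^U]$. By H\"older's inequality,
\[
\E_{\bar\mu_\y}g\le\e^{1/n}\big(\E_{\bar\mu_\x}g^{n/(n-1)}\big)^{(n-1)/n}\le\e^{(1+U)/n}\,\E_{\bar\mu_\x}g .
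\]
Since $\sigma=\log^+(\E_{\bar\mu_\y}g/\E_{\bar\mu_\x}g)$, this proves~\eqref{eq:sigma}.

If $\iota=0$, then $\lambda_Y=0$. Otherwise $\E t=\iota/2>0$, and Jensen's inequality under the weight $t/\E t$ gives
\[
\E[tU]\le2\,\E t\,\log\frac{\E[t\e^{U/2}]}{\E t}\le\iota\log\frac{2J}{\iota}.
\]
Therefore $\lambda_Y\le300\,\iota+600\,\iota\log(2J/\iota)\le600\,\iota\log(4J/\iota)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:two}}
\label{app:two}
\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $h$ be the identity, so that $\kappa_X=\kappa_Y=0$. Put $\omega=\e^{-K/2}<\frac12$ and $m_0=(2,\dots,2)\in\mathbb R^K$. The top latent layer is a scalar $\zeta\sim\gN(0,1)$. Choose a continuous function $\chi:\mathbb R\to[0,1]$ such that $\chi(\zeta)=1$ with probability at least $\omega$, and $\chi(\zeta)>0$ with probability at most $2\omega$. Given $\zeta$ and the input $u$, the lower layer is
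\[
\z^1\sim\gN\big(m_0+\chi(\zeta)(u-m_0),\,I\big).
\]
Both decoders are $\gN(\z^1,I)$.

The encoder ignores its input when $\chi(\zeta)=0$, so $\iota\le4\omega$. The event $\chi(\zeta)=1$ alone gives
\[
p(\y|\hy)\ge\omega(4\pi)^{-K/2}=\e^{-H(Y|X)} .
\]
Thus $\gE_Y\le0$, and $\gE_X\le0$ by symmetry.

On the other hand, $p(\cdot|\x)$ is at most the density of $\gN(m_0,2I)$ plus a nonnegative function of integral at most $2\omega$. Subadditivity of the square root and the Cauchy--Schwarz inequality yield
\[
\rho(q,\pxy)\le\e^{-\|m_0\|_2^2/16}+\sqrt{2\omega}\le3\e^{-K/4}.
\]
The KL bound follows from $\KL\ge-2\log\rho$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alberti} P.~M. Alberti. A note on the transition probability over $C^*$-algebras. \emph{Letters in Mathematical Physics}, 7, 1983.
\bibitem{arbas} J.~Arbas, H.~Ashtiani, and C.~Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. In \emph{ICML}, 2023. arXiv:2303.04288.
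\bibitem{luddif} C.~Bao, Y.~Dang, C.~Duan, Y.~Jiao, and D.~Sun. Diffusion based unpaired data learning for inverse problems. arXiv:2609.01370, 2026.
\bibitem{birgemassart} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem{casl} S.~S. Chintapalli, P.~Chaudhari, and C.~Davatzikos. CASL-VAE: Learning structured latent variables from unpaired data for semi-supervised clustering and paired sample generation. arXiv:2607.08254, 2026.
\bibitem{kaji} T.~Kaji. The Hellinger bounds on the Kullback--Leibler divergence and the Bernstein norm. arXiv:2601.17860, 2026.
\bibitem{ohnishi} Y.~Ohnishi and J.~Honorio. Novel change of measure inequalities with applications to PAC-Bayesian bounds and Monte Carlo estimation. In \emph{AISTATS}, 2021. arXiv:2002.10678.
\bibitem{picard} A.~Picard-Weibel and B.~Guedj. Change of measure through the Legendre transform. arXiv:2202.05568.
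\bibitem{pw} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probability Theory and Related Fields}, 109, 1997.
\bibitem{deflow} V.~Wolf, A.~Lugmayr, M.~Danelljan, L.~Van Gool, and R.~Timofte. DeFlow: Learning complex image degradations from unpaired data with conditional flows. In \emph{CVPR}, 2021.
\bibitem{wongshen} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 1995.
\bibitem{ludvae} D.~Zheng, X.~Zhang, K.~Ma, and C.~Bao. Learn from unpaired data for image restoration: A variational Bayes approach. arXiv:2204.10090, 2022.
\bibitem{cyclegan} J.-Y. Zhu, T.~Park, P.~Isola, and A.~A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. In \emph{ICCV}, 2017.
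\bibitem{ludmsr} Y.~Zou, H.~Zhang, Z.~Shen, and C.~Bao. Unpaired joint distribution modeling via multi-scale image representations. arXiv:2607.08198, 2026.
\end{thebibliography}

\end{document}
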